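# Functional Peaks-over-threshold Limits: Countably Many Regimes for Convex Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

In functional peaks-over-threshold analysis, different risk functionals can give different tail models for the same process. We ask how many models one process can have. We consider Lipschitz functionals for which the risk lies in a univariate domain of attraction and the exceedances converge, jointly with the risk, after centring by a function and division by a scalar. For any random continuous function on a compact set, the convex functionals of this kind give at most countably many tail indexes and limit measures, up to location and scale. The process is a countable mixture such that the exceedances of each of these functionals come asymptotically from one component. Convexity can be dropped unless the limit measure is invariant along a line, and in that case a continuum of tail indexes can occur. We deduce that, for almost every linear risk on a finite grid, such convergence implies generalized regular variation after a linear change of coordinates.

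## 1 Introduction

A random field can be extreme in many ways. Functional peaks-over-threshold analysis selects one of them through a risk functional $r$, and models those realisations of the field $X$ for which $r(X)$ is large. Building on Ferreira and de Haan (2014) and Dombry and Ribatet (2015), de Fondeville and Davison (2022) showed that rescaled $r$-exceedances converge to a generalized $r$-Pareto process if $X$ has generalized regular variation, with a constant tail index and asymptotically proportional marginal scales.

Under these assumptions all valid functionals share one tail index and one limit measure. Yet for Zurich rainfall the same authors find a negative tail index for a modified spatial average and a positive one for the spatial maximum. They attribute this to a mixture of physical processes, from which each functional picks out a component.

This suggests a question. If we assume only that exceedances converge, separately for each functional in some family, how can the limit depend on the functional? One might expect that gradually changing the weights of an average, or the exponent of an $L^p$ norm, could gradually change the tail index. For the scalar $r(X)$ alone this does happen.

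We show that it cannot happen for convex Lipschitz functionals when the whole field has a limit under scalar rescaling. These functionals fall into at most countably many regimes, each with a single model (Theorem 1). The regimes correspond to the components of a mixture that does not depend on the functional (Theorem 2), so the mixture interpretation holds for every process. Moreover, for almost every linear risk on a finite grid, the regular variation assumptions above are necessary in suitable linear coordinates (Theorem 3). Convexity cannot simply be omitted: minimum functionals, of the type proposed for compound events, can give a continuum of tail indexes.

Earlier work treats related questions. Balkema and Embrechts (2007) study exceedances over half-spaces and the symmetries of their limits. Heffernan and Resnick (2007) derive the regular variation of the normalization when one component is extreme. Our Proposition 1 adapts the arguments of both. Das and Resnick (2011) consider the consistency of the two models obtained by conditioning on either component of a pair; see also Drees and Janßen (2017). Hidden regular variation describes successive heavy-tailed regimes on nested cones (Das et al., 2013), and there can be infinitely many of them (Lindskog et al., 2014). We know of no earlier bound on the number of regimes of an arbitrary process.

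The closest counting results belong to geometric measure theory. Following Mattila (2005) and Del Nin (2021), De Masi (2025) stratifies the points at which a measure on $\mathbb R^d$ has a unique blow-up, according to the translation invariance of that blow-up. On a finite grid and for a negative tail index, our regimes are such points, and their countability corresponds to the lowest stratum. We borrow from this literature the idea of decomposing according to the quality of the approximation. The new difficulties are that function space is not locally compact, and that a regime with tail index zero follows a curve, which need not converge to a point.

Section 2 describes the limit for one functional and defines regimes. Section 3 states the main results and Section 4 shows by examples what they do not allow one to conclude. Proofs are given in the Appendices.

## 2 Limits of threshold exceedances

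### 2.1 Univariate exceedances

Let $S$ be a compact metric space, possibly finite, and let $\mathcal F$ be the space of continuous real functions on $S$ with the supremum norm. Throughout, $X$ is an arbitrary random element of $\mathcal F$ and a *risk functional* is a Lipschitz map $r:\mathcal F\to\mathbb R$. Weighted averages, point values, $L^p$ norms for $p\ge1$, and spatial maxima are convex examples.

For $t>1$ let $u_t=\inf[u:\Pr\{r(X)>u\}\le 1/t]$. The risk lies in a max-domain of attraction with tail index $\xi$ if there are scalars $a_t>0$ such that

$$
t\Pr\{r(X)>u_t+a_tz\}\to(1+\xi z)^{-1/\xi},\qquad 1+\xi z>0. \tag{1}
$$

Limits are taken as $t\to\infty$, and expressions for $\xi=0$ are defined by continuity. It is classical (de Haan and Ferreira, 2006, Theorem 1.1.6 and Appendix B) that (1) implies

$$
\frac{a_{\lambda t}}{a_t}\to\lambda^\xi,\qquad \frac{u_{\lambda t}-u_t}{a_t}\to\psi(\lambda)=\frac{\lambda^\xi-1}{\xi}, \tag{2}
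$$

locally uniformly in $\lambda>0$.

### 2.2 Functional exceedances

**Definition 1.** A risk functional $r$ is *admissible* for $X$ if (1) holds and there are $b_t\in\mathcal F$ such that, conditionally on $r(X)>u_t$,

$$
(X_t,Z_t)=\left(\frac{X-b_t}{a_t},\frac{r(X)-u_t}{a_t}\right)\to(P,Z) \tag{3}
$$

in distribution in $\mathcal F\times\mathbb R$.

For linear $r$, convergence of $X_t$ is the conclusion of Theorem 2 of de Fondeville and Davison (2022), read without their truncation from below. Here it is the hypothesis. Nothing is assumed about the margins of $X$, or about how the normalizations for different functionals are related.

Let $\mathcal G$ be the group of maps $hx=\alpha x+\beta$, with $\alpha>0$ and $\beta\in\mathcal F$, topologized as $(0,\infty)\times\mathcal F$. Write $h\mu$ for the image of a measure $\mu$ under $h$, and set

$$
N_tx=a_tx+b_t,\qquad \Lambda_t=t\Pr(N_t^{-1}X\in\cdot\,).
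$$

We say that $\Lambda_t\to\Lambda$ *locally* on an open set $O$ if each point of $O$ has an open neighbourhood $V$ such that $\int f\,d\Lambda_t\to\int f\,d\Lambda<\infty$ for all bounded continuous $f\ge0$ vanishing outside $V$. The convergence is *vague* if every bounded open set can serve as $V$.

**Proposition 1.** *Let $r$ be admissible with tail index $\xi$.*

*(a) There is $A\in\mathcal F$ such that $N_t^{-1}N_{\lambda t}\to g_\lambda$ locally uniformly in $\lambda>0$, where $g_\lambda x=\lambda^\xi x+\psi(\lambda)A$.*

*(b) The functional $\rho(x)=\liminf\{r(N_tx)-u_t\}/a_t$ is finite and Lipschitz. It satisfies $\rho\circ g_\lambda=\lambda^\xi\rho+\psi(\lambda)$, and $Z=\rho(P)$ almost surely.*

*(c) Let $O=\{\rho>-1/\xi\}$ if $\xi>0$, and $O=\mathcal F$ otherwise. Then $\Lambda_t$ converges locally on $O$ to a measure $\Lambda$ on $O$ with $g_\lambda\Lambda=\lambda\Lambda$. The distribution of $P$ is the restriction of $\Lambda$ to $\{\rho>0\}$. If $\xi\le0$ the convergence is vague.*

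If $A>0$ and $\Lambda$ is carried by the functions with $1+\xi x/A>0$, the substitution $y=(1+\xi x/A)^{1/\xi}$ makes $\Lambda$ homogeneous of order $-1$. Then $P$ has the form $A(Y^\xi-1)/\xi$ of a generalized $\rho$-Pareto process. We shall not need these sign restrictions.

### 2.3 Tail regimes

Primes mark the objects belonging to a second admissible functional $r'$.

**Definition 2.** Admissible functionals $r$ and $r'$ belong to the same *regime* if $N_t^{-1}N_t'$ converges in $\mathcal G$, that is, if $a_t'/a_t$ converges in $(0,\infty)$ and $(b_t'-b_t)/a_t$ converges in $\mathcal F$.

This is an equivalence relation. If $h_t\to h$ in $\mathcal G$, we also call $N_th_t$ a normalization for $r$. Proposition 1 remains true for it, with $P$, $g_\lambda$, $\rho$ and $\Lambda$ replaced by $h^{-1}P$, $h^{-1}g_\lambda h$, $\rho\circ h$ and $h^{-1}\Lambda$.

All members of a regime can therefore be given one normalization. They then have the same $\xi$, $A$ and $\Lambda_t$, so their limit measures agree wherever their domains overlap and define one measure on the union of the domains. Each limit process in the regime is obtained by restricting this measure to an exceedance set. A regime is thus a single peaks-over-threshold model.

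**Definition 3.** An admissible functional is *cylindrical* if $\xi\le0$ and there is $v\neq0$ in $\mathcal F$ such that $\Lambda(\cdot+cv)=\Lambda$ for all real $c$.

Either all members of a regime are cylindrical or none is.

## 3 Influence of the risk functional

### 3.1 Number of regimes

**Theorem 1.** *Let $X$ be any random element of $\mathcal F$.*

*(a) The non-cylindrical admissible functionals fall into at most countably many regimes.*

*(b) An admissible functional is non-cylindrical if it is convex, or if its tail index is positive, or if its limit measure gives finite positive mass to some open half-space.*

The last condition holds if $\Lambda$ has a generalized Pareto margin at even one location, as do the measures of de Fondeville and Davison (2022). For such limits the theorem covers non-convex functionals too.

A countable connected subset of the line is a single point, so we obtain the following.

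**Corollary 1.** *The admissible convex functionals of a process have at most countably many tail indexes. If $\theta$ ranges over a connected set, each $r_\theta$ is convex and admissible, and the tail index of $r_\theta(X)$ is continuous in $\theta$, then that index is constant.*

The same reasoning applies to any real parameter of a regime's measure that is unaffected by changes of location and scale.

### 3.2 Mixture representation

**Theorem 2.** *(a) Let $r$ and $r'$ be admissible and non-cylindrical. If their regimes differ, then*

$$
t\Pr\{r(X)>u_t,\ r'(X)>u'_{ct}\}\to0,\qquad c>0. \tag{4}
$$

*If they share a regime with $\xi\le0$, then $\liminf t\Pr\{r(X)>u_t,\ r'(X)>u'_t\}>0$.*

*(b) Suppose that $X$ has at least one non-cylindrical regime, and number these regimes $1,2,\dots$. There is a Borel partition $B_1,B_2,\dots$ of $\mathcal F$ such that, for every $k$ and every functional $r$ in regime $k$,*

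$$
\Pr\{X\in B_k\mid r(X)>u_t\}\to1. \tag{5}
$$

The distribution of $X$ is the mixture of its conditional distributions on the sets $B_k$. By (5), the $r$-exceedances of $X$ agree asymptotically in total variation with those of the $k$th component. Events can therefore be assigned to types before a risk functional is chosen. The proof assigns an event to the regime in which it has the longest weighted return period.

### 3.3 Linear risk functionals

Fix continuous linear functionals $\ell_1,\dots,\ell_d$, for example averages over subregions, and put $r_w=\sum_i w^{(i)}\ell_i$ for $w=(w^{(1)},\dots,w^{(d)})\in\mathbb R^d$.

For a random vector $Y$, the regular variation assumptions of de Fondeville and Davison (2022) amount to the following three conditions.

- Each $Y_i$ satisfies (1), with a common index $\xi$ and with constants $u_{i,t}$ and $a_{i,t}$.
- The ratios $a_{i,t}/a_{j,t}$ converge in $(0,\infty)$.
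- $t\Pr(Y_i>u_{i,t}+a_{i,t}z_i\text{ for some }i)$ converges whenever all $1+\xi z_i>0$.

We then write $Y\in\mathrm{GRV}(\xi)$.

**Theorem 3.** *(a) The linear functionals in a regime with $\xi\le0$ form a convex cone, without its apex.*

*(b) There is a Lebesgue null set in $\mathbb R^d$ outside which the following holds. If $r_w$ is admissible with tail index $\xi$, then every neighbourhood of $w$ contains a basis $w_1,\dots,w_d$ of $\mathbb R^d$ such that $w=\sum_i\theta_iw_i$ with all $\theta_i>0$, and*

$$
Y=\{r_{w_1}(X),\dots,r_{w_d}(X)\}\in\mathrm{GRV}(\xi),\qquad \liminf t\Pr(Y_i>u_{i,t}\text{ for all }i)>0.
$$

If $S$ has $d$ points and the $\ell_i$ are the point values, then $Y$ is an invertible linear transform of $X$ and $r_w(X)=\sum_i\theta_iY_i$. For almost every weight vector, convergence of exceedances thus forces multivariate regular variation, a constant tail index, proportional scales and asymptotic dependence in these coordinates.

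## 4 Examples and limitations

### 4.1 Convex risks

Any countable set of tail indexes can occur. Take functions $\varphi_k\ge0$ in $C[0,1]$ with disjoint supports and $\varphi_k(s_k)=1$. With probability $2^{-k}$ let $X=T_k\varphi_k$, where $T_k$ is generalized Pareto with an arbitrary index $\xi_k$. Then $r_k(x)=x(s_k)$ is admissible with index $\xi_k$, with $b_t=u_t\varphi_k$ and $P=Z\varphi_k$.

Corollary 1 has no analogue under (1) alone. Let $T$ be unit Pareto and let $X(s)=T(1-T^{1/2}s)_+$ on $[0,1]$, so that events become narrower as they intensify. Then

$$
\|X\|_p=(p+1)^{-1/p}\,T^{1-1/(2p)},\qquad p\ge1,
$$

is exactly Pareto with tail index $1-1/(2p)$. From these univariate tails alone, Corollary 1 shows that (3) fails for all but at most countably many $p$.

### 4.2 Linear risks

The change of coordinates in Theorem 3 is needed. Let $X$ be uniform on the quadrilateral with vertices $(0,0)$, $(3,0)$, $(2,2)$ and $(0,3)$. The interiors of the four normal cones give four regimes, each with $\xi=-1/2$. The average of the components is extreme near $(2,2)$, where neither component is extreme, and the components are never extreme together.

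The null set is also needed. Let $X$ have independent components, the first exponential and the second Cauchy. Then $w=(1,0)$ is admissible with $\xi=0$, but every basis contains a vector $w_i$ for which $r_{w_i}(X)$ has tail index one.

### 4.3 Compound risks

De Fondeville and Davison (2022) suggest taking a maximum of functionals to merge several risks, and a minimum to describe compound events. A maximum preserves convexity. A minimum can destroy countability, as we now show.

Let $U$ be uniform on $(0,1)$, let $\Pr(V\le v\mid U)=v^{1+U}$ for $0\le v\le1$, and put

$$
X=(U-V,\ 1-U-V),\qquad r_\theta(x)=\min\{x_1-\theta,\ x_2-(1-\theta)\},\quad 0<\theta<1.
$$

Then $r_\theta(X)=-|U-\theta|-V$. For small $a>0$, the density of $(U-\theta,V)/a$ on the set $\{v>0,\ |y|+v<1\}$ is

$$
a^{2+\theta}(1+\theta+ay)\,a^{ay}\,v^{\theta+ay}.
$$

After division by $a^{2+\theta}$ this converges boundedly to $(1+\theta)v^\theta$ as $a\to0$. Hence every $r_\theta$ is admissible, with $b_t=(\theta,1-\theta)$ and tail index $-1/(2+\theta)$. The limit measures are invariant along $(1,-1)$.

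A continuum of regimes is also possible when $\xi=0$. Take independent unit exponential components and the functionals $\min\{x_1/\theta,x_2/(1-\theta)\}$ of Wadsworth and Tawn (2013). Lack of memory gives (3) with $a_t=1$ and $b_t=(\theta,1-\theta)\log t$, so each $\theta$ has its own regime.

## 5 Discussion

An admissible convex risk functional selects one component of a countable mixture and an exceedance region within it. It has no other influence on the limit model. This suggests a check on functional peaks-over-threshold fits that needs only univariate methods: estimate the tail index along a family of convex functionals. Plateaux separated by jumps are compatible with a mixture. A strictly monotone trend in the true index excludes (3) for all but countably many members of the family. Our results are asymptotic, however, and at finite thresholds a mixture can also give smoothly varying estimates.

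The scalar scale in (3) is essential. With a scale function, the tail index of $X(s)$ may vary continuously with $s$ (Ferreira and de Haan, 2014). We have also required the limit to be a real-valued continuous function, which excludes limits that equal $-\infty$ on part of $S$.

## References

Balkema, G. and Embrechts, P. (2007). *High Risk Scenarios and Extremes: A Geometric Approach*. European Mathematical Society.

Das, B., Mitra, A. and Resnick, S. I. (2013). Living on the multidimensional edge: seeking hidden risks using regular variation. *Adv. Appl. Probab.*, 45, 139–163.

Das, B. and Resnick, S. I. (2011). Conditioning on an extreme component: model consistency with regular variation on cones. *Bernoulli*, 17, 226–252.

de Fondeville, R. and Davison, A. C. (2022). Functional peaks-over-threshold analysis. *J. R. Statist. Soc. B*, 84, 1392–1422. arXiv:2002.02711.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

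Del Nin, G. (2021). Rectifiability of the jump set of locally integrable functions. *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, 22. arXiv:2001.04675.

De Masi, L. (2025). Stratification of the single blow-up set for Radon measures. arXiv:2512.20498.

Dombry, C. and Ribatet, M. (2015). Functional regular variations, Pareto processes and peaks over threshold. *Statistics and Its Interface*, 8, 9–17.

Drees, H. and Janßen, A. (2017). Conditional extreme value models: fallacies and pitfalls. *Extremes*, 20, 777–805.

Ferreira, A. and de Haan, L. (2014). The generalized Pareto process; with a view towards application and simulation. *Bernoulli*, 20, 1717–1737.

Heffernan, J. E. and Resnick, S. I. (2007). Limit laws for random vectors with an extreme component. *Ann. Appl. Probab.*, 17, 537–571.

Kallenberg, O. (2017). *Random Measures, Theory and Applications*. Springer.

Lindskog, F., Resnick, S. I. and Roy, J. (2014). Regularly varying measures on metric spaces: hidden regular variation and hidden jumps. *Probab. Surveys*, 11, 270–314.

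Mattila, P. (2005). Measures with unique tangent measures in metric groups. *Math. Scand.*, 97, 298–308.

Wadsworth, J. L. and Tawn, J. A. (2013). A new representation for multivariate tail probabilities. *Bernoulli*, 19, 2689–2714.

## Appendix A: Convergence of types

For $hx=\alpha x+\beta$ put $|h|=|\log\alpha|+\|\beta\|$. Let $\mathcal M$ be the space of measures on $\mathcal F$ that are finite on bounded sets. With the vague topology it is Polish (Kallenberg, 2017, Theorem 4.2). We often use the Lindelöf property: every open cover of a subset of a separable metric space has a countable subcover.

If $h_j\to h$ and $\mu_j\to\mu$, weakly or vaguely, then $h_j\mu_j\to h\mu$ in the same sense. Also, the restrictions of a vaguely convergent sequence to a bounded set are uniformly tight. These facts follow from the extended continuous mapping theorem and Prokhorov's theorem, after multiplication by a continuous cut-off in the vague case.

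**Lemma 1.** *Let $h_jx=\alpha_jx+\beta_j$, and suppose that $\mu_j\to\mu\neq0$ and $h_j\mu_j\to\nu$. Assume one of the following:*

*(i) the measures are finite, convergence is weak, and $\log\alpha_j$ is bounded;*

*(ii) the measures are finite, convergence is weak, and $\mu$ and $\nu$ have no atoms;*

*(iii) convergence is in $\mathcal M$, and $|h_j|$ is bounded.*

*Then $(h_j)$ is relatively compact in $\mathcal G$, and every limit point maps $\mu$ to $\nu$.*

*Proof.* There are compact sets $K,K'$ and $\eta>0$ such that

$$
\mu_j(K\cap h_j^{-1}K')\ge\eta\quad\text{for all large }j. \tag{6}
$$

In cases (i) and (ii) this follows from tightness. In case (iii), first choose $K$ and $\eta$ with $\mu_j(K)\ge2\eta$ for large $j$. The sets $h_jK$ lie in one bounded set $B$, and we choose $K'$ with $h_j\mu_j(B\setminus K')<\eta$ for all $j$.

In case (ii), suppose that $\alpha_j\to0$ along a subsequence. Along a further subsequence the sets $K'\cap h_jK$ shrink to a point, which by (6) is an atom of $\nu$. Likewise $\alpha_j\to\infty$ gives an atom of $\mu$. So $\log\alpha_j$ is bounded in all three cases. By (6), $\beta_j\in K'-\alpha_jK$, which gives relative compactness. The last assertion follows by continuity. ∎

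## Appendix B: Proofs

### B.1 Proposition 1

By (1), $t\Pr\{r(X)>u_t\}\to1$ and $Z$ is generalized Pareto. In particular $Z$ is positive and has no atoms.

(a) Let $t_j\to\infty$ and $\lambda_j\to\lambda$, with $\lambda_j\ge1$. Write

$$
X_{t_j}=\frac{a_{\lambda_jt_j}}{a_{t_j}}X_{\lambda_jt_j}+c_j,\qquad c_j=\frac{b_{\lambda_jt_j}-b_{t_j}}{a_{t_j}},
$$

and condition on $r(X)>u_{\lambda_jt_j}$. By (2) and (3), the left side converges in distribution to $P$ given $Z>\psi(\lambda)$, while $X_{\lambda_jt_j}$ converges to $P$. By Lemma 1(i), $(c_j)$ is relatively compact, and for each limit point $c$ the variable $\lambda^\xi P+c$ has the distribution of $P$ given $Z>\psi(\lambda)$. No probability measure is invariant under a non-zero translation, so this determines $c=c(\lambda)$.

Since the sequences were arbitrary, $c$ is continuous and $N_t^{-1}N_{\lambda t}$ converges to $g_\lambda x=\lambda^\xi x+c(\lambda)$, locally uniformly in $\lambda\ge1$. The limits satisfy $g_{\lambda\kappa}=g_\lambda g_\kappa$, that is,

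$$
c(\lambda\kappa)=c(\lambda)+\lambda^\xi c(\kappa).
$$

If $\xi\neq0$, symmetry in $\lambda$ and $\kappa$ gives $c(\lambda)=\psi(\lambda)A$ for some $A$. If $\xi=0$, the same follows from Cauchy's equation and continuity. Taking inverses gives the result for $\lambda<1$.

(b) The functionals $r_t(x)=\{r(N_tx)-u_t\}/a_t$ have the same Lipschitz constant as $r$, and $Z_t=r_t(X_t)$. By (3), $r_t(0)$ is bounded for large $t$. Hence $\rho$ is finite and Lipschitz.

As $\mathcal F$ is separable, every sequence $t\to\infty$ has a subsequence along which $r_t$ converges uniformly on compact sets, to $\rho^*$ say. Then $Z=\rho^*(P)$ almost surely. All such limits therefore agree on the support of $P$. So $r_t$ converges on that support and $Z=\rho(P)$. In particular, $P$ has no atoms. Finally,

$$
r_t(N_t^{-1}N_{\lambda t}x)=\frac{a_{\lambda t}}{a_t}\,r_{\lambda t}(x)+\frac{u_{\lambda t}-u_t}{a_t}
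$$

gives $\rho\circ g_\lambda=\lambda^\xi\rho+\psi(\lambda)$. The same identity holds for $\bar\rho=\limsup r_t$.

(c) For $0<\varepsilon\le1$, part (a) and (3) give the weak convergence

$$
\Lambda_t^\varepsilon=t\Pr\{X_t\in\cdot\,,\ r(X)>u_{\varepsilon t}\}\to\Lambda^\varepsilon=\varepsilon^{-1}\Pr(g_\varepsilon P\in\cdot\,). \tag{7}
$$

The measures $\Lambda^\varepsilon$ increase as $\varepsilon\downarrow0$. Let $\Lambda$ be their limit. Since $g_\lambda\Lambda^\varepsilon=\lambda\Lambda^{\lambda\varepsilon}$ for small $\varepsilon$, we have $g_\lambda\Lambda=\lambda\Lambda$. By (b), $\Lambda^\varepsilon$ is carried by $\{\rho>\psi(\varepsilon)\}$, and these sets increase to $O$.

Say that an open set $V$ is *captured* by $r$ if, for some $\varepsilon\in(0,1]$,

$$
N_tV\subset\{r>u_{\varepsilon t}\}\quad\text{for all large }t. \tag{8}
$$

If $\rho(x)>\psi(\varepsilon)$, then (2) and the uniform Lipschitz property show that (8) holds for a ball $V$ around $x$. On $V$ we have $\Lambda_t=\Lambda_t^{\varepsilon'}$ for each $\varepsilon'\le\varepsilon$ and large $t$, so $\Lambda=\Lambda^\varepsilon$ on $V$. Now (7) gives local convergence on $O$. By the Lindelöf property, $\Lambda=\Lambda^\varepsilon$ on all of $\{\rho>\psi(\varepsilon)\}$, and $\varepsilon=1$ identifies the distribution of $P$.

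If $\xi\le0$, then $\psi(\varepsilon)\to-\infty$ as $\varepsilon\downarrow0$, while $r_t$ is bounded on bounded sets, uniformly for large $t$. Every bounded open set is then captured, so the convergence is vague. ∎

For later use, note that under any normalization for $r$, each point of $O$ has a captured neighbourhood, and if $\xi\le0$ all bounded open sets are captured.

### B.2 Theorem 1

For two normalizations write $h_t=N_t^{-1}N_t'$. Since both rescale the same $X$,

$$
\Lambda_t=h_t\Lambda_t',\qquad h_{\lambda t}=(N_t^{-1}N_{\lambda t})^{-1}\,h_t\,(N_t'^{-1}N'_{\lambda t}). \tag{9}
$$

By (2), $\log a_t/\log t\to\xi$. Thus $\xi=\xi'$ whenever $|h_t|$ is bounded along a sequence $t\to\infty$.

#### Positive tail index

Put $\beta_t=b_t/a_t$. Proposition 1(a) gives

$$
\beta_{2t}=\{2^{-\xi}+o(1)\}\{\beta_t+\psi(2)A+o(1)\},
$$

and shows that $\beta_t$ is bounded on $[T,2T]$ for each large $T$. As $2^{-\xi}<1$, iteration gives $\beta_t\to A/\xi$. A regularly varying function of positive index is asymptotic to a continuous strictly increasing one. We may therefore fix, for each admissible $r$ with $\xi>0$, a normalization $N_tx=a_tx$ with $a_t$ continuous and strictly increasing. Then $g_\lambda x=\lambda^\xi x$, so the non-empty set $O\cap\operatorname{supp}\Lambda$ is invariant under dilations.

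Consider the countable family of functions $f(x)=(\delta-\|x-q\|)_+$, with $\delta$ rational and $q$ in a countable dense set. Call $f$ a *witness* for $r$ if $t\,\mathrm Ef(X/a_t)$ has a finite positive limit. If $x\in O\cap\operatorname{supp}\Lambda$, every member of the family with $f(x)>0$ and sufficiently small support is a witness.

Suppose that $r$ and $r'$ share a witness, with limits $c$ and $c'$. For large $t$ define $\tau=\tau(t)$ by $a_\tau=a_t'$. Then

$$
c/\tau\sim\mathrm Ef(X/a_t')\sim c'/t,
$$

so $a_t'/a_t\to(c/c')^\xi$ by (2). Hence functionals with a common witness share a regime, and there are at most countably many regimes with $\xi>0$.

#### Non-positive tail index

The idea is that two normalizations which come close at a sufficiently high level cannot drift apart, because the drift would produce a symmetry of $\Lambda$. In the next three lemmas, $r$ is admissible and non-cylindrical, with $\xi\le0$.

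**Lemma 2.** *The group $\Gamma=\{h\in\mathcal G:h\Lambda=\Lambda\}$ is discrete.*

*Proof.* We first show that any $h\in\Gamma$ has dilation factor $\alpha=1$. If $\xi=0$, then $hg_\lambda h^{-1}=g_{\lambda^\alpha}$. Applying both sides to $\Lambda$ gives $\lambda=\lambda^\alpha$ for all $\lambda$, so $\alpha=1$. If $\xi<0$, write $h=\tau g_\lambda$, where $\tau$ is a translation and $\lambda^\xi=\alpha$. Then $\tau\Lambda=\lambda^{-1}\Lambda$. For $\kappa^\xi=2$ we have $g_\kappa\tau g_\kappa^{-1}=\tau^2$. Applying this to $\Lambda$ gives $\lambda^{-1}=\lambda^{-2}$, so again $\alpha=1$.

Thus $\Gamma$ is a closed group of translations. Suppose that it contains translations by $v_j\neq0$ with $v_j\to0$. For large $j$ choose integers $m_j$ with $1\le\|m_jv_j\|\le2$. By Lemma 1(iii) with $\mu_j=\Lambda$, a subsequence of $m_jv_j$ converges to some $v\neq0$. Along it, $\lfloor cm_j\rfloor v_j\to cv$ for every real $c$. So $\Lambda$ is invariant under all translations by $cv$, which was excluded. ∎

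Call $(N_t^{-1}N_{2t},\Lambda_t)$, at $t=2^n$, the $n$th *state* of a normalization. By Proposition 1 the states converge to $(g_2,\Lambda)$ in $\mathcal G\times\mathcal M$.

**Lemma 3.** *For every sufficiently small $\delta>0$, the point $(g_2,\Lambda)$ has an open neighbourhood $\mathcal U$ with the following property. Take normalizations of any two admissible functionals whose $n$th states lie in $\mathcal U$ for all $n\ge m$. If $|h_{2^m}|\le\delta$, then $|h_{2^n}|\le\delta$ for all $n\ge m$.*

*Proof.* By Lemma 2, choose $\eta>0$ such that the identity is the only $h\in\Gamma$ with $|h|\le\eta$. By continuity of the group operations, for every small $\delta<\eta$ there is an open neighbourhood $\mathcal V$ of $g_2$ such that $|k^{-1}hk'|\le\eta$ whenever $|h|\le\delta$ and $k,k'\in\mathcal V$.

There is also an open neighbourhood $\mathcal W$ of $\Lambda$ such that no $h$ with $\delta\le|h|\le\eta$ maps a member of $\mathcal W$ to a member of $\mathcal W$. Otherwise there would be such maps $h_j$ and measures $\mu_j\to\Lambda$ with $h_j\mu_j\to\Lambda$. Lemma 1(iii) would then give $h\in\Gamma$ with $\delta\le|h|\le\eta$.

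Take $\mathcal U=\mathcal V\times\mathcal W$. If $n\ge m$ and $|h_{2^n}|\le\delta$, the second identity in (9) gives $|h_{2^{n+1}}|\le\eta$. The first identity then gives $|h_{2^{n+1}}|<\delta$. ∎

**Lemma 4.** *If $r'$ is admissible and $|h_t|$ is bounded along some sequence $t\to\infty$, then $r$ and $r'$ share a regime.*

*Proof.* We have $\xi'=\xi$. By (9) and the local uniformity in Proposition 1(a), we may assume that the sequence consists of powers of two. By Lemma 1(iii), $h_t\to h$ along a subsequence, with $h\Lambda'=\Lambda$. Replace $N_t'$ by $N_t'h^{-1}$. Then $\Lambda'=\Lambda$, and $h_t$ tends to the identity along the subsequence.

Both $g_\lambda$ and $g_\lambda'$ now multiply $\Lambda$ by $\lambda$. Hence $\lambda\mapsto g_\lambda^{-1}g_\lambda'$ is a continuous path in $\Gamma$ through the identity, and Lemma 2 gives $g_\lambda'=g_\lambda$. The states of both normalizations therefore converge to $(g_2,\Lambda)$. Lemma 3, with arbitrarily small $\delta$, shows that $h_{2^n}$ tends to the identity. By (9), so does $h_{\lambda2^n}$, uniformly in $\lambda\in[1,2]$. ∎

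We can now count. Fix a normalization for each non-cylindrical admissible functional with $\xi\le0$, and apply Lemma 3 to each. By the Lindelöf property, countably many of the resulting sets $\mathcal U_i$, with constants $\delta_i$, cover all the limit states. For each $i$, cover $\mathcal G$ by countably many open sets $Q_{ij}$ such that $|k^{-1}k'|\le\delta_i$ for all $k,k'\in Q_{ij}$.

Each functional can be labelled by integers $(i,m,j)$ such that its $n$th state lies in $\mathcal U_i$ for all $n\ge m$, and $N_{2^m}\in Q_{ij}$. For two functionals with the same label, $|h_{2^n}|$ is bounded by Lemma 3, so they share a regime by Lemma 4. There are countably many labels, which proves (a).

#### Criteria for a non-cylindrical limit

The case $\xi>0$ holds by definition, so let $\xi\le0$. Suppose that $0<\Lambda(H)<\infty$ for an open half-space $H=\{\ell>c\}$, and that $\Lambda$ is invariant along $v\ne0$. Changing the sign of $v$ if necessary, assume $\ell(v)\ge0$. Take a bounded $B\subset H$ with $\Lambda(B)>0$. For large $M$ the sets $B+nMv$, $n\ge0$, are disjoint subsets of $H$ with equal positive measure. This contradicts $\Lambda(H)<\infty$.

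If $r$ is convex, then $\bar\rho=\limsup r_t$ is convex and continuous. By Section B.1 it equals $\rho$ on the support of $P$ and on the images of that support under the maps $g_\varepsilon$, hence $\Lambda$-almost everywhere. Thus $\Lambda\{\bar\rho>0\}=1$. As $\Lambda$ has infinite mass, the closed convex set $\{\bar\rho\le0\}$ is non-empty. Take $x$ in the support of $P$ with $\bar\rho(x)>0$. The Hahn–Banach theorem gives an open half-space $H$ with $x\in H\subset\{\bar\rho>0\}$. Then $0<\Lambda(H)\le1$, and the previous paragraph applies. ∎

### B.3 Theorem 2

(a) Suppose that the left side of (4) is bounded away from zero along a sequence $t_j\to\infty$. Let $E_j$ be the event in (4) at $t=t_j$, and put

$$
\nu_j=t_j\Pr(X_{t_j}\in\cdot\,,E_j),\qquad \nu_j'=t_j\Pr(X'_{t_j}\in\cdot\,,E_j).
$$

These are dominated by measures converging weakly to $\Pr(P\in\cdot\,)\le\Lambda$ and $c^{-1}\Pr(g_c'P'\in\cdot\,)\le\Lambda'$, respectively. Along a subsequence they therefore converge weakly to non-zero measures $\nu\le\Lambda$ and $\nu'\le\Lambda'$ without atoms. Since $\nu_j=h_{t_j}\nu_j'$, Lemma 1(ii) gives $h_{t_j}\to h$ along a further subsequence, with $\nu=h\nu'$. In particular $\xi=\xi'$.

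If $\xi\le0$, the regimes coincide by Lemma 4. If $\xi>0$, use the normalizations by dilations from Section B.2. Then $h$ is a dilation, so $\nu$ is carried by both $O\cap\operatorname{supp}\Lambda$ and $O'\cap\operatorname{supp}\Lambda'$. A common point of these sets gives a common witness, and again the regimes coincide. This proves (4).

Now let $r$ and $r'$ share a regime with $\xi\le0$, and give them a common normalization. A bounded open set $V$ with $\Lambda(V)>0$ is captured by both, with a common $\varepsilon$. Hence

$$
\liminf t\Pr\{r(X)>u_{\varepsilon t},\ r'(X)>u'_{\varepsilon t}\}\ge\Lambda(V)>0,
$$

and replacing $t$ by $t/\varepsilon$ gives the second assertion.

(b) Give each regime one normalization. By the Lindelöf property, each regime has countably many members whose domains $O$ cover the domains of all its members. By Theorem 1, these representatives of all the non-cylindrical regimes can be listed as $r_1,r_2,\dots$. Let $J_k$ be the set of indexes belonging to regime $k$.

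Define the return period

$$
R_j(x)=\sup\{t>1:r_j(x)>u_{j,t}\},
$$

with $\sup\emptyset=1$. It is a non-decreasing function of $r_j(x)$, hence Borel. Also $R_j(x)>t$ implies $r_j(x)>u_{j,t}$, so $\Pr\{R_j(X)>t\}\le1/t$. By the Borel–Cantelli lemma, $2^{-j}R_j(X)$ almost surely attains a finite maximum over $j$. Put $x$ in $B_k$ if the smallest index maximizing $2^{-j}R_j(x)$ lies in $J_k$. Put $x$ in $B_1$ if there is no maximizer.

Let $r$ belong to regime $k$, and let $\eta>0$. Its limit process $P$ lies almost surely in the union of the domains of the $r_j$, $j\in J_k$. So there is a finite union $V$ of open sets, each captured by one of these $r_j$, with $\Pr(P\in V)>1-\eta$. By the portmanteau theorem,

$$
\liminf\Pr\{X_t\in V\mid r(X)>u_t\}\ge1-\eta.
$$

By (8) there is $c>0$ such that, for large $t$, $X_t\in V$ implies $2^{-j}R_j(X)\ge ct$ for some $j\in J_k$. If also $X\notin B_k$, then almost surely $R_i(X)\ge2^ict$ for some $i\notin J_k$. Hence

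$$
t\Pr\{X_t\in V,\ X\notin B_k,\ r(X)>u_t\}\le\sum_{i\notin J_k}t\Pr\{r_i(X)>u_{i,2^{i-1}ct},\ r(X)>u_t\}.
$$

The $i$th term is at most $2^{1-i}/c$ and tends to zero by (4). The sum tends to zero by dominated convergence. As $\eta$ is arbitrary, (5) follows. ∎

### B.4 Theorem 3

Let $r$ be linear and admissible, and let $X_t=N_t^{-1}X$ for any normalization of its regime. Then

$$
Z_t=\sigma_t\,r(X_t)+c_t,\qquad \sigma_t\to\sigma>0,\quad c_t\to c_0, \tag{10}
$$

and $\rho=\sigma r+c_0$. Here $c_t$ converges because the rescaled functionals converge on the support of $P$.

(a) Positive multiples of $r$ clearly stay in its regime. Let $r$ and $r'$ be linear members of one regime with $\xi\le0$, and put $r''=r+r'$. Use a common normalization $N_tx=a_tx+b_t$. If $\xi<0$, move the origin to the fixed point $-A/\xi$ of $g_\lambda$, so that $A=0$.

For each real $y$, (2) and (10) show that $\{r(X_t)\ge y\}\subset\{r(X)>u_{\varepsilon t}\}$ for some $\varepsilon$ and all large $t$. By (7) and Section B.1,

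$$
\Lambda\{r\ge y\}<\infty,\qquad \lim_{M\to\infty}\limsup_{t\to\infty}\Lambda_t\{x:r(x)\ge y,\ \|x\|>M\}=0.
$$

The same holds for $r'$. It then holds for $r''$, because $\{r''\ge y\}\subset\{r\ge y/2\}\cup\{r'\ge y/2\}$. Together with vague convergence, this shows that the restriction of $\Lambda_t$ to $\{r''>y\}$ converges weakly to that of $\Lambda$ whenever $\Lambda\{r''=y\}=0$.

If $\xi=0$, Proposition 1(b) gives $\sigma r(A)=1$, and likewise $r'(A)>0$. So $r''(A)>0$, and $g_\lambda\Lambda=\lambda\Lambda$ yields

$$
\Lambda\{r''>y\}=K\exp\{-y/r''(A)\}.
$$

If $\xi<0$, Proposition 1(b) gives $c_0=\rho(0)=-1/\xi$. Since $Z<-1/\xi$ almost surely, $\rho<-1/\xi$ holds $\Lambda$-almost everywhere. Thus $r$, $r'$ and $r''$ are negative $\Lambda$-almost everywhere, and

$$
\Lambda\{r''>y\}=K(-y)_+^{-1/\xi}.
$$

In both cases $0<K<\infty$ and the tail function is continuous. Let $y_1$ be the point where it equals one. Then $r''(X)$ satisfies (1) with index $\xi$, with $u_t''=r''(b_t)+a_t\{y_1+o(1)\}$ and with scale a constant multiple of $a_t$. The weak convergence above gives (3). So $r''$ is admissible and lies in the same regime.

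(b) By Theorem 1, the set of $w$ for which $r_w$ is admissible is a countable union of sets $C_k$, one for each regime. Apply Lebesgue's density theorem to a measurable hull of each $C_k$. Outside a null set, every admissible $w$ is then a point of outer density one of its own set $C_k$. Fix such a $w$, which is necessarily non-zero.

If $d=1$, take $w_1=w$. Otherwise let $e_1,\dots,e_d$ be the vertices of a regular simplex centred at the origin of $w^\perp$. The set $C_k$ meets every open cone with apex $w$ arbitrarily near to $w$. We can therefore choose $w_i=w+s_ie_i'\in C_k$, with $s_i>0$ arbitrarily small and $e_i'$ arbitrarily close to $e_i$.

The projections of the $w_i$ onto $w^\perp$ span that space, and a combination of them with strictly positive coefficients vanishes. The same combination of the $w_i$ is a positive multiple of $w$, since each $w_i$ has positive inner product with $w$. Hence the $w_i$ form a basis, and $w=\sum_i\theta_iw_i$ with all $\theta_i>0$.

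The $r_{w_i}$ share a regime, so the $Y_i$ have a common tail index and asymptotically proportional scales. Put $Z_{i,t}=(Y_i-u_{i,t})/a_{i,t}$. By inclusion–exclusion, $Y\in\mathrm{GRV}(\xi)$ will follow if

$$
t\Pr(Z_{j,t}>z_j\text{ for all }j\in I) \tag{11}
$$

converges for each non-empty $I\subset\{1,\dots,d\}$ whenever all $1+\xi z_j>0$.

Choose $i\in I$ and $\varepsilon\le1$ with $\psi(\varepsilon)<z_i$. For large $t$ the event in (11) lies in $\{Y_i>u_{i,\varepsilon t}\}$. By (7) and (10), the measures

$$
t\Pr\{(Z_{j,t})_{j\in I}\in\cdot\,,\ Y_i>u_{i,\varepsilon t}\}
$$

converge weakly. The limit gives no mass to the hyperplane on which coordinate $j$ equals $z_j$, by the portmanteau theorem and the continuity of the limit in (1) for $Y_j$. So (11) converges.

For the last assertion, fix $x$ in the support of the limit process of $r_w$. If $\xi\le0$, then $x$ lies in the domain $O$ of every $r_{w_i}$. If $\xi>0$, use a normalization by dilations. Then $c_0=-1/\xi$ in (10), so the domain of a linear member $r$ is $\{r>0\}$. Since $r_w(x)>0$, the point $x$ again lies in every domain once the $w_i$ are close enough to $w$.

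In either case some neighbourhood $V$ of $x$ is captured by all the $r_{w_i}$, with a common $\varepsilon$. Therefore

$$
\liminf t\Pr(Y_i>u_{i,\varepsilon t}\text{ for all }i)\ge\liminf\Lambda_t(V)>0,
$$

and replacing $t$ by $t/\varepsilon$ completes the proof. ∎
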